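\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algorithmic,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\regret}{\mathfrak{R}}
\newcommand{\meta}{\mathfrak{M}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\med}{med}
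\renewcommand{\tilde}{\widetilde}
\renewcommand{\hat}{\widehat}

\title{The Price of Combining Base-learners in the\\ Stochastically Extended Adversarial Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A standard way to remove a parameter from an online algorithm is to run one base-learner per guess and let a meta-algorithm combine them. Wang, Barik, Zhao and Tan (2025) take this route in the Stochastically Extended Adversarial (SEA) model. They stress that noise should be measured by the pointwise variance $\sigma^2_{1:T}$, and not by the larger uniform variance $\tilde\sigma^2_{1:T}$. We determine what this route can deliver. Let the adversarial variation be at most $V$. If $\tilde\sigma^2_{1:T}\le S$, then $N$ arbitrary base-learners can be combined at cost $O(\sqrt{(S+V)\ln N})$. If only $\sigma^2_{1:T}\le S$, we prove that the minimax cost for $1$-Lipschitz losses on the unit ball of $\R^d$ is
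\[
\Theta\Big(\sqrt{(S+\kappa V)\ln N}\Big),\qquad
\kappa=1+\min\Big\{\frac{d}{\ln(3+d+V/S)},\ \sqrt{T/V}\Big\},
\]
for all $0<S\le T$ and $\log_2N\le V\le T$. The lower bound holds even if the meta-algorithm sees every past loss in full, the losses are independent, convex and smooth, and the base-learners differ only in their radius. In particular, choosing between two radii can cost $\Omega(T^{1/4})$ when $\sigma^2_{1:T}$ and $V$ are both at most one.
\end{abstract}

\section{Introduction}

In online convex optimization, a learner plays points $x_t\in\cX\subseteq\R^d$ and is judged by the regret $\regret_T(u)=\sum_{t=1}^T(f_t(x_t)-f_t(u))$. In the Stochastically Extended Adversarial (SEA) model~\cite{sachs}, each $f_t$ is drawn from a distribution that nature may change from round to round. For smooth losses, the optimal expected regret is of order $\sqrt{\sigma^2_{1:T}}+\sqrt{\Sigma^2_{1:T}}$. The first term measures the noise of the gradients, and the second measures the drift of their means.

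Wang et al.~\cite{wang} ask for this rate when the diameter of the domain is unknown. Their algorithm \textsc{CA-OONS} runs one base-learner for each guess of the radius, and a meta-algorithm merges the decisions $x_t^1,\dots,x_t^N$. The regret then splits into the regret of a base-learner $i$ and the \emph{meta-regret}
\[
\meta_T(i)=\sum_{t=1}^T\big(f_t(x_t)-f_t(x_t^i)\big).
\]
They single out one obstacle. In the pointwise variance $\sigma^2_{1:T}$, the supremum over $x$ is outside the expectation. In the uniform variance $\tilde\sigma^2_{1:T}$, it is inside. Bounds in terms of $\tilde\sigma^2_{1:T}$ follow from deterministic arguments, whereas bounds in terms of $\sigma^2_{1:T}$ appear to need stable learners. Wang et al.\ show that the two quantities can be far apart. This does not show that the two \emph{learning problems} differ.

Could a better meta-algorithm, given unlimited access to past losses, bound the meta-regret by $\tilde O(\sqrt{\sigma^2_{1:T}}+\sqrt{\Sigma^2_{1:T}})$ with no help from the base-learners? If so, any parameter of any SEA algorithm could be tuned at almost no cost. With $\tilde\sigma^2_{1:T}$, and hence without noise, this is possible. We show that with $\sigma^2_{1:T}$ it is not, and we find the price up to universal constants.

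\begin{table}[t]
\centering
\caption{Expected meta-regret against $N$ arbitrary base-learners under full information, for $G=D=1$ and $\Sigma^2_{1:T}\le V$. The factor $\kappa$ is defined in~\eqref{eq:kappa}.}
\label{tab:main}
\vspace{4pt}
\begin{tabular}{lcc}
\toprule
\textbf{Result} & \textbf{Noise budget} & \textbf{Bound}\\
\midrule
Optimistic Hedge on function values~\cite{chen24,xie} & $\tilde\sigma^2_{1:T}\le S$ & $O\big(\sqrt{(S+V)\ln N}\big)$\\[3pt]
\textbf{Any meta-algorithm} (Theorems~\ref{thm:lower} and~\ref{thm:minimax}) & $\sigma^2_{1:T}\le S$ & $\Omega\big(\sqrt{(S+\kappa V)\ln N}\big)$\\[3pt]
\textbf{Replay-Hedge} (Theorem~\ref{thm:upper}) & $\sigma^2_{1:T}\le S$ & $O\big(\sqrt{(S+\kappa V)\ln N}\big)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Main Contributions.} Table~\ref{tab:main} compares our bounds with the known one.
\begin{enumerate}[leftmargin=*,label=(\arabic*)]
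\item We prove that a small amount of noise multiplies the cost of \emph{drift} by $\sqrt\kappa$ (Theorem~\ref{thm:lower}). When noise and drift are comparable, this factor grows as $\sqrt{d/\ln d}$ until it reaches $(T/V)^{1/4}$. The bound holds for every meta-algorithm, against an oblivious nature, and also on unbounded domains.
\item We give a meta-algorithm that matches the lower bound, including the logarithm inside $\kappa$ (Theorem~\ref{thm:upper}). It needs no smoothness, it allows an adaptive nature, and it requires only the expected losses to be convex.
\item We show that the meta-regret inequality behind \textsc{CA-OONS} is false. The algorithm as specified has linear regret on a fixed one-dimensional quadratic (Proposition~\ref{prop:caoons}).
\end{enumerate}

\subsection{Related Work}

The SEA model grew out of gradient-variation bounds~\cite{chiang}. Sachs et al.~\cite{sachs} give matching upper and lower bounds on static regret. Chen et al.~\cite{chen24} extend the theory to dynamic regret and to non-smooth losses. For the latter they obtain bounds in terms of $\tilde\sigma^2_{1:T}$ and report that they could not replace it by $\sigma^2_{1:T}$. Zhao et al.~\cite{zhao26} have since improved the parameter-free rates stated in~\cite{wang}. Their comparator-adaptive algorithm does not use an ensemble.

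Parameter-free learning by combining base-learners is developed in~\cite{foster,clw}. For gradient-variation bounds, first-order ensembles must cancel a term that measures how much the decisions move. This has been done with stable base-learners and correction terms~\cite{zhao24}, with Bregman divergences to the comparator~\cite{yan}, and most recently with corrected gradients~\cite{yu}. Each of these arguments uses the structure of the base-learners or of the comparator. Meta-algorithms that evaluate the previous loss at the new decisions need no such structure~\cite{chen24,xie}, but in the SEA model they pay for $\tilde\sigma^2_{1:T}$. We know of no published lower bound showing that this trade-off is necessary.

Several of our tools are borrowed. Maxima over random subsets of nearly orthogonal vectors come from Feldman's lower bound for empirical risk minimization~\cite{feldman}. Rare independent perturbations on many separate regions appear in~\cite[Appendix~A]{wang}. Splitting time into $\log_2N$ segments is standard~\cite{bendavid}. Robust estimation along a chain of nets follows Bartl and Mendelson~\cite{bartl}, and clipping at a running maximum follows Cutkosky~\cite{cutkosky}. That reusing the previous decision costs only the variation of the losses is familiar from non-stationary optimization~\cite{besbes}. The new ingredients are the matching construction of Section~\ref{sec:lower}, and the scale-dependent windows and the replay step of Section~\ref{sec:upper}.

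\section{Problem Setup and Preliminaries}\label{sec:setup}

\subsection{Problem Setup of Meta-regret in the SEA Model}

Let $\cX\subseteq\R^d$ be closed and convex with $0\in\cX$, and let $N\ge2$. In round $t\in[T]$, the base-learners announce $x_t^1,\dots,x_t^N\in\cX$, which may depend on the past losses. The meta-algorithm then plays any $x_t\in\cX$, possibly at random. We assume that $x_t$ is integrable. Nature picks a distribution $\cD_t$ over differentiable functions, and $f_t\sim\cD_t$ is revealed \emph{in full}.

Let $\cF_t$ be generated by everything that precedes the draw of $f_t$, so that $\cD_t$ is the law of $f_t$ given $\cF_t$. An \emph{instance} consists of a nature and $N$ base-learners. The meta-algorithm observes only their losses and decisions. Nature is \emph{oblivious} if $\cD_1,\dots,\cD_T$ are fixed in advance, in which case the losses are independent.

Write $F_t=\E_{f\sim\cD_t}[f]$. We normalize $f_t(0)=0$, and we set $f_t=F_t=0$ for $t\le0$. Define
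\begin{gather*}
\sigma_t^2=\sup_{x\in\cX}\E_{f\sim\cD_t}\|\nabla f(x)-\nabla F_t(x)\|^2,\qquad
\tilde\sigma_t^2=\E_{f\sim\cD_t}\sup_{x\in\cX}\|\nabla f(x)-\nabla F_t(x)\|^2,\\
\Sigma_t^2=\sup_{x\in\cX}\|\nabla F_t(x)-\nabla F_{t-1}(x)\|^2 .
\end{gather*}
As in~\cite{wang}, $\sigma^2_{1:T}=\E\sum_{t=1}^T\sigma_t^2$, and likewise for $\tilde\sigma^2_{1:T}$ and $\Sigma^2_{1:T}$. Here $\sigma_t$ and $\Sigma_t$ always denote the square roots of $\sigma_t^2$ and $\Sigma_t^2$. For $\cF_t$-measurable $x,y\in\cX$, integrating along the segment gives
\begin{equation}\label{eq:incr}
\E\big[\big((f_t-F_t)(x)-(f_t-F_t)(y)\big)^2\,\big|\,\cF_t\big]\le\sigma_t^2\|x-y\|^2 .
\end{equation}

\begin{assumption}[Bounded gradients]\label{ass:G}
Almost surely, $\|\nabla f_t(x)\|\le G$ for all $t$ and all $x\in\cX$.
\end{assumption}
\begin{assumption}[Bounded base-learners]\label{ass:D}
Every $x_t^j$ lies in $\cX_D=\{x\in\cX:\|x\|\le D\}$.
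\end{assumption}
\begin{assumption}[Convexity]\label{ass:cvx}
Every $F_t$ is convex.
\end{assumption}

\textbf{Notations.} The norm is Euclidean. The symbols $O$, $\Omega$ and $\Theta$ hide only universal constants, and $\tilde O$ also hides logarithms. The median of $2k$ numbers is the $k$-th smallest. For budgets $S,V>0$, we put
\begin{equation}\label{eq:kappa}
\lambda=\ln(3+d+V/S),\qquad \kappa=1+\min\big\{d/\lambda,\ G\sqrt{T/V}\big\}.
\end{equation}

\subsection{Existing Results for the Meta-regret}

\textbf{Uniform variance.} Optimistic Hedge with losses $\ell_t\in\R^N$, hints $h_t\in\R^N$ and rate $\eta$ has regret at most $\frac{\ln N}{\eta}+\eta\sum_t\|\ell_t-h_t\|_\infty^2$~\cite{rakhlin,syrgkanis}. Following~\cite{chen24,xie}, take $\ell_t^j=f_t(x_t^j)$ and $h_t^j=f_{t-1}(x_t^j)$, and play the weighted average of the $x_t^j$. Then $\|\ell_t-h_t\|_\infty\le D\sup_x\|\nabla f_t(x)-\nabla f_{t-1}(x)\|$. If $\tilde\sigma^2_{1:T}\le S$ and $\Sigma^2_{1:T}\le V$, tuning $\eta$ gives
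\begin{equation}\label{eq:tilde}
\E[\meta_T(i)]\le 2D\sqrt{(6S+3V)\ln N}\qquad\text{for all }i\in[N].
\end{equation}

\textbf{The reduction in \textsc{CA-OONS}.} Wang et al.\ feed the losses $\ell_t^j=\inner{\nabla f_t(x_t^j)}{x_t^j}$ to an experts algorithm and play $x_t=\sum_jw_{t,j}x_t^j$. Their Equation~(5) bounds $\meta_T(i)$ by the regret of $w_t$ on these losses. Its proof applies a convexity inequality to a term with the non-positive coefficient $w_{t,i}-1$, and the conclusion can fail.

\begin{proposition}\label{prop:caoons}
Let $\cX=[0,4]$, and let $f_t=f$ for all $t$, where $f'(x)=(x-4)/4$. Let $x_t=\sum_jw_{t,j}x_t^j$ for probability vectors $w_t$, let $\ell_t^j=f'(x_t^j)x_t^j$, and let $x_t^1\in[0,2]$. If
\[
\sum_{t=1}^T\big(f(x_t^1)-f(2)\big)\le R\qquad\text{and}\qquad\sum_{t=1}^T\big(\inner{\ell_t}{w_t}-\ell_t^1\big)\le R,
\]
then $\regret_T(4)\ge T/2-\sqrt{2RT}$.
\end{proposition}

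The proof is in Appendix~\ref{app:setup}. The first base-learner of \textsc{CA-OONS} has radius $2$. The guarantees of its two components~\cite[Theorem~3.1 and Lemma~D.1]{wang} give both hypotheses with $R=\tilde O(\sqrt T)$. Its regret is therefore linear, although $\sigma^2_{1:T}=0$ and $\Sigma^2_{1:T}=1$. This refutes~\cite[Theorem~4.1]{wang} for the algorithm as specified. It does not refute the rate stated there; see~\cite{zhao26}.

\textbf{Key Challenge.} The proof of~\eqref{eq:tilde} evaluates $f_{t-1}$ at $x_t^j$, a point chosen after $f_{t-1}$ was seen. Inequality~\eqref{eq:incr} says nothing about such points. A meta-algorithm could consult many past losses, but older losses are outdated because of the drift. It could also leave the convex hull of the base-learners. A lower bound has to defeat all these strategies at once, and an upper bound has to balance them exactly.

\section{Lower Bounds for the SEA Model}\label{sec:lower}

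In this section, all base-learners follow one sequence of directions $v_t$, with $\|v_t\|\in\{0,1\}$. Time is divided into $m$ segments. There is one base-learner for each $r\in\{3/4,1\}^m$, and it plays $r_kDv_t$ during segment $k$. We call this a \emph{radius family} of size $2^m$. For $m=1$, it is a single learner run at two radii.

\begin{theorem}\label{thm:lower}
Let $K\ge2$, $m\ge1$ and $T\ge3Km$ be integers, and let $\delta>0$ and $\varepsilon\in(0,1]$. Suppose that $\cX$ contains the ball of radius $D$ about the origin and that
\begin{equation}\label{eq:dim}
d\ge1000\,K\ln\big(4K^2(d+1)/\varepsilon^2\big).
\end{equation}
For every meta-algorithm, there are an oblivious nature and a radius family of size $2^m$ such that:
\begin{enumerate}[label=(\roman*),nosep]
\item every $f_t$ is convex, $2K\delta$-Lipschitz and $(8K\delta/D)$-smooth on $\R^d$;
\item $\sigma_t\le\varepsilon\delta$ and $\Sigma_t\le5\delta$ for every $t$;
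\item some base-learner $i$ has $\E[\meta_T(i)]\ge\frac1{200}D\delta\sqrt{KTm}$.
\end{enumerate}
\end{theorem}

Taking $m=1$, $D=1$, $K=\lfloor\sqrt T\rfloor$ and $\delta=1/(8\sqrt T)$ gives the following.

\begin{corollary}\label{cor:quarter}
Let $T\ge9$, $\varepsilon\in(0,1]$ and $\cX=\R^d$, where $d\ge C\sqrt T\ln(T/\varepsilon)$ for a universal constant $C$. Every meta-algorithm has expected meta-regret $\Omega(T^{1/4})$ against one of two radii, on some independent, convex, $1$-Lipschitz and $1$-smooth losses with $\sigma^2_{1:T}\le\varepsilon^2$ and $\Sigma^2_{1:T}\le1$.
\end{corollary}

We describe the three ideas of the construction here and give the proof in Appendix~\ref{app:lower}.

\emph{Hidden traps.} Nature raises the loss in exponentially many directions, which we call traps. With drift $\delta$ per round, they reach slope $K\delta$ after $K$ rounds. Each sample omits each trap with a tiny probability $q$, so the pointwise variance is tiny. Once $d$ exceeds a multiple of $K\ln(1/q)$, some traps have nevertheless been omitted from \emph{every} sample since they began to rise. They look exactly like safe directions.

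\emph{A fair bet.} The direction $v_t$ looks safe, and it carries a reward of slope $\delta$. With probability $1/K$ it is a hidden trap. Both radii then minimize the conditional expected loss, so the meta-algorithm cannot do better than either. The difference between their losses has variance of order $K\delta^2$, which is $K$ times the squared drift.

\emph{Matchings.} An oblivious nature must place the reward before anyone knows which traps will be hidden. We therefore let the directions be midpoints of edges of a bipartite graph, and nature rewards a random vertex. The base-learners find a perfect matching among the edges that look safe and report the edge covering that vertex. Given the report, the expected reward points exactly along $v_t$.

These base-learners have side information about the distributions. If nature is adaptive, they need none, and it does not help to know their code.

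\begin{proposition}\label{prop:white}
Under the hypotheses of Theorem~\ref{thm:lower}, there is one radius family, with $v_t$ a fixed function of $f_1,\dots,f_{t-1}$, with the following property. For every meta-algorithm, some adaptive nature satisfies (i) and (ii) almost surely, and (iii) holds.
\end{proposition}

\begin{remark}[The role of stability]
Wang et al.\ observe that bounds in terms of $\sigma^2_{1:T}$ usually rely on the negative stability term of the RVU property~\cite{syrgkanis}. Corollary~\ref{cor:quarter} justifies this observation for ensembles. No dimension-free and horizon-free bound on the meta-regret can depend only on $G$, $D$, $N$, the smoothness, $\sigma^2_{1:T}$ and $\Sigma^2_{1:T}$. Some property of the base-learners must enter, even if implicit updates are allowed. By~\eqref{eq:tilde}, no such property is needed with $\tilde\sigma^2_{1:T}$.
\end{remark}

\section{A Minimax Optimal Meta-algorithm for the SEA Model}\label{sec:upper}

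We first build an estimate of $F_t$ that is accurate at every point, and hence also at points chosen by the base-learners. We then turn it into a meta-algorithm. The proofs are in Appendix~\ref{app:upper}.

\subsection{Chained medians}

Divide time into blocks of $K=\lceil d/\lambda\rceil$ rounds; the last block may be shorter. Let $J=\lceil\log_2T\rceil$ and $\cN_0=\{0\}$. For $j\in[J]$, let $\cN_j$ be a maximal $2^{-j}D$-separated subset of $\cX_D$. For $x\in\cX_D$, let $\pi_J(x)$ be the point of $\cN_J$ nearest to $x$, and let $\pi_{j-1}(x)$ be the point of $\cN_{j-1}$ nearest to $\pi_j(x)$. Ties are broken in a fixed order. Let $I_{b,j}$ be the $16jK$ rounds just before block $b$, and define
\begin{equation}\label{eq:chain}
\hat F_b(x)=\sum_{j=1}^J\ \med_{s\in I_{b,j}}\big[f_s(\pi_j(x))-f_s(\pi_{j-1}(x))\big],\qquad\text{clipped to }[-GD,GD].
\end{equation}
Finer nets need longer windows. Their links are shorter, however, so the drift affects them less. Write $\epsilon_b=\max_{t\in b}\sup_{x\in\cX_D}|\hat F_b(x)-F_t(x)|$.

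\begin{lemma}\label{lem:chain}
If Assumption~\ref{ass:G} holds, $\sigma^2_{1:T}\le S$ and $\Sigma^2_{1:T}\le V$, then $\E\sum_b\epsilon_b^2=O\big(D^2(S+KV+G^2)\big)$.
\end{lemma}

\subsection{Hedge with replay}

Using $\hat F_b$ as a hint would charge $\epsilon_b^2$ in every round of the block, which gives $K^2V$ in place of $KV$. Algorithm~\ref{alg:replay} pays it only once per block. It runs plain Hedge, whose regret is governed by the variance of the losses across base-learners. It holds back a little weight in each round and spends that weight one round later, favoring the decisions that did better. The gain from this replay cancels the variance term of Hedge.

The draws $z_t,z_t'$ in the algorithm are only a device for defining $x_t$. We write $\E_z$ for the average over all of them, with the observed losses and base-learner decisions held fixed. The algorithm is thus deterministic.

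\begin{algorithm}[t]
\caption{Replay-Hedge}
\label{alg:replay}
\textbf{Input:} rate $\eta\le1/(12GD)$, blocks $b$, and estimates $\hat F_b:\cX_D\to[-GD,GD]$ taking finitely many values.
\begin{algorithmic}[1]
\FOR{each block $b$, with its rounds renumbered $t=1,\dots,n$}
\STATE Set $\hat\Gamma=\hat F_b-\min\hat F_b$, pick $\hat x$ with $\hat\Gamma(\hat x)=0$, and set $M_0=A_0=U_1=\tilde\Delta_0=0$ and $z_0=z_0'=0$.
\FOR{$t=1,\dots,n$}
\STATE Set $p_{t,j}\propto\exp(-\eta L_{t,j})$, where $L_{t,j}$ is the total past loss of base-learner $j$ over all blocks.
\STATE Draw $z_t,z_t'$ independently from $x_t^1,\dots,x_t^N$ with probabilities $p_t$.
\STATE Set $c_t=\hat\Gamma(z_t)+\hat\Gamma(z_t')$, $M_t=\max\{M_{t-1},c_t\}$ and $A_t=M_t+U_t$.
\STATE Play $x_t=\E_z[X_t]$, where
\begin{align*}
X_t={}&\tfrac\eta2(A_{t-1}-\tilde\Delta_{t-1})z_{t-1}+\tfrac\eta2(A_{t-1}+\tilde\Delta_{t-1})z'_{t-1}\\
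&+2\eta(A_t-A_{t-1})\hat x+\big(1-\eta(2A_t-A_{t-1})\big)\tfrac{z_t+z_t'}2 .
\end{align*}
\STATE Receive $f_t$. Set $\Delta_t=f_t(z_t)-f_t(z_t')$, and let $\tilde\Delta_t$ be $\Delta_t$ clipped to $[-A_t,A_t]$.
\STATE Set $U_{t+1}=\max\{U_t,|\Delta_t|-c_t\}$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

If $d/\lambda\le G\sqrt{T/V}$, we run the algorithm with the blocks and estimates of~\eqref{eq:chain}. Otherwise we use a single block and $\hat F_1=0$. In both cases we take
\[
\eta=\min\bigg\{\frac1{12GD},\ \frac1D\sqrt{\frac{\ln N}{S+\kappa V}}\bigg\}.
\]

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{ass:G}--\ref{ass:cvx}, if $\sigma^2_{1:T}\le S$ and $\Sigma^2_{1:T}\le V$, then Replay-Hedge satisfies, for all $i\in[N]$,
\[
\E[\meta_T(i)]=O\Big(D\sqrt{(S+\kappa V)\ln N}+GD\ln N\Big).
\]
\end{theorem}

\subsection{The minimax meta-regret}

Let $\cX$ be the ball of radius $D$. Define $\cM(S,V)=\inf\sup\max_i\E[\meta_T(i)]$. The infimum is over meta-algorithms. The supremum is over instances that satisfy Assumptions~\ref{ass:G}--\ref{ass:cvx}, $\sigma^2_{1:T}\le S$ and $\Sigma^2_{1:T}\le V$. Define $\tilde\cM(S,V)$ in the same way with $\tilde\sigma^2_{1:T}\le S$.

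\begin{theorem}\label{thm:minimax}
For all $d\ge1$, $N\ge2$, $0<S\le G^2T$ and $G^2\log_2N\le V\le G^2T$,
\[
\cM(S,V)=\Theta\Big(D\sqrt{(S+\kappa V)\ln N}\Big)\qquad\text{and}\qquad
\tilde\cM(S,V)=\Theta\Big(D\sqrt{(S+V)\ln N}\Big).
\]
Both statements remain true if nature must be oblivious and every $f_t$ must be convex and $(G/D)$-smooth.
\end{theorem}

\begin{remark}[Interaction of noise and drift]
The factor $\kappa$ is caused by the noise, but it multiplies the drift. It also fades very slowly as the noise decreases: the term $d/\lambda$ is $O(1)$ in high dimension only when $S\le V\exp(-\Omega(d))$. The dimension-free rate is thus discontinuous at $S=0$. It is of order $D\sqrt{V\ln N}$ without noise, and of order $D\sqrt{G\ln N}\,(TV)^{1/4}$ for every $0<S\le V$.
\end{remark}

\section{Conclusions and Future Work}

We have determined the cost of combining arbitrary base-learners in the SEA model. The pointwise and uniform variances lead to different minimax rates, and no amount of feedback closes the gap.

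Our lower bounds concern the meta-regret. They do not apply to the regret against a fixed comparator, and in particular they do not decide whether the $\|u\|^2$ term in~\cite{wang,zhao26} is necessary. Replay-Hedge needs $S$, $V$, $G$ and $D$, and it takes exponential time. It would be useful to have a version that is efficient or adapts to these quantities. We also leave open whether base-learners that make few gradient queries can force the same lower bound.

\appendix

\section{Omitted Details of Section~\ref{sec:setup}}\label{app:setup}

\begin{proof}[Proof of Proposition~\ref{prop:caoons}]
We have $f'(x)x=\frac14(x-2)^2-1$ and $f(x)-f(2)=\frac12(2-x)+\frac18(x-2)^2$. For $x\in[0,2]$, the latter is at least $\frac14(x-2)^2$. By Jensen's inequality and the two hypotheses,
\[
\sum_t\tfrac14(x_t-2)^2\le\sum_t\big(\inner{\ell_t}{w_t}+1\big)\le R+\sum_t\tfrac14(x_t^1-2)^2\le2R .
\]
Hence $\sum_t|x_t-2|\le\sqrt{8RT}$. The claim follows from $f(x)-f(4)\ge\frac12-\frac12|x-2|$.
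\end{proof}

\section{Omitted Details of Section~\ref{sec:lower}}\label{app:lower}

\subsection{Auxiliary Lemmas}

Let $\cE\subset\R^d$ be a finite set of unit vectors with pairwise inner products at most $5/8$. For $B\subseteq\cE$, define
\[
\varphi_B(y)=\max\Big\{0,\ \max_{v\in B}\inner vy-\tfrac58\Big\},\qquad
\Phi_B(x)=\min_{y\in\R^d}\big\{\varphi_B(y)+4\|x-y\|^2\big\},
\]
with $\varphi_\emptyset=0$. Being a Moreau envelope, $\Phi_B$ is convex, $1$-Lipschitz and $8$-smooth, and $\nabla\Phi_B(x)=8(x-y)$ for the minimizer $y$. Also $\Phi_B\ge0=\Phi_B(0)$.

\begin{lemma}\label{lem:trap}
\begin{enumerate}[label=(\alph*),nosep]
\item For $v\in\cE$ and $x\in\R^d$, we have $\Phi_B(x)\ge\one[v\in B]\,(\inner vx-\frac{11}{16})$. Equality holds at $x=rv$ for $r\in[\frac34,1]$.
\item For each $x$, there is $A\subseteq B$ with $|A|\le d+1$ such that $\nabla\Phi_{B'}(x)=\nabla\Phi_B(x)$ whenever $A\subseteq B'\subseteq B$.
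\end{enumerate}
\end{lemma}
\begin{proof}
(a) If $v\notin B$, then $\varphi_B(rv)=0$, so $\Phi_B(rv)=0$. If $v\in B$, then
\[
\Phi_B(x)\ge\min_y\big\{\inner vy-\tfrac58+4\|x-y\|^2\big\}=\inner vx-\tfrac{11}{16}.
\]
At $x=rv$, the point $y=(r-\frac18)v$ has $\varphi_B(y)=r-\frac34$ and attains this value.

(b) The minimizer $y$ is characterized by $8(x-y)\in\partial\varphi_B(y)$. This set is the convex hull of the slopes of the affine pieces that are active at $y$. By Carath\'eodory's theorem, $d+1$ active pieces suffice to represent $8(x-y)$. Let $A$ consist of their nonzero slopes. If $A\subseteq B'\subseteq B$, the same pieces are present and active in $\varphi_{B'}$ at $y$. So $y$ is also the minimizer for $B'$.
\end{proof}

The next lemma is the classical estimate of Erd\H{o}s and R\'enyi~\cite{erdos}.

\begin{lemma}\label{lem:match}
Keep each edge of the complete $n\times n$ bipartite graph independently with probability $\pi$. If $n^2\exp(-\pi n/2)\le1/5$, the result has a perfect matching with probability at least $1/2$.
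\end{lemma}
\begin{proof}
If there is no perfect matching, Hall's theorem gives $k$ vertices on one side and $n+1-k$ on the other with no edge between them, where $1\le k\le(n+1)/2$. The probability of this is at most $2\sum_{k\ge1}n^{2k}\exp(-\pi kn/2)\le1/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Replacing $f(x)$ by $Df(x/D)$, we may assume $D=1$. Put
\[
q=\frac{\varepsilon^2}{4K^2(d+1)},\qquad n=2\lceil q^{-4K}\rceil,\qquad d'=\lfloor d/2\rfloor .
\]

\paragraph{Step 1: the instances.}
By~\eqref{eq:dim}, $Kn\le q^{-5K}\le\exp(d'/64)$. For independent uniform $w,w'\in\{\pm1/\sqrt{d'}\}^{d'}$, Hoeffding's inequality gives $\Pr(|\inner w{w'}|>\frac14)\le2\exp(-d'/32)$. By a union bound, there are $Kn/2$ unit vectors whose pairwise inner products are at most $\frac14$ in absolute value. Add their negatives, and split the result into $K$ sets $\cC_{K+1},\dots,\cC_{2K}$ of size $n$, each closed under negation.

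\emph{Pool} $t$ is the complete bipartite graph with left vertices $\sqrt2(w,0)$ and right vertices $\sqrt2(0,w')$, where $w,w'\in\cC_t$. We regard these as points of $\R^d$. Their average is zero. We identify each edge with its midpoint $v=(w,w')/\sqrt2$. This is a unit vector, and $\inner av=1$ for both endpoints $a$. Let $\cE_t$ be the edge set of pool $t$, and let $\cE=\bigcup_t\cE_t$. Distinct edges have inner product at most $\frac12(1+\frac14)=\frac58$, so Lemma~\ref{lem:trap} applies.

Each of the $m$ segments consists of $Q=\lfloor T/(3Km)\rfloor\ge T/(6Km)$ epochs of $3K$ rounds. Leftover rounds have zero loss. We describe one epoch and number its rounds $1,\dots,3K$. The rounds $K+1,\dots,2K$ are \emph{active}. The parameters of the epoch are a set of traps $B\subseteq\cE$ and, for each active round $t$, a vertex $a_t$ of pool $t$ and a bit $\beta_t$. In inactive rounds we set $a_t=v_t=0$. The loss in round $s$ is
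\begin{equation}\label{eq:loss}
f_s(x)=-\delta\inner{a_s}x+h_s\Phi_{B_s}(x),\qquad h_s=\delta\min\{s,K,3K-s\}.
\end{equation}
Here $B_s$ is obtained from $B$ by deleting each trap in $\bigcup_{t>s}\cE_t$ with probability $q$, independently across traps and rounds. For fixed parameters, this is an oblivious nature.

For an active round $t$, let $Z_t^0=\cE_t\setminus B$ be the \emph{safe} edges. Let $Z_t^1$ be the \emph{hidden} edges, namely the traps in $\cE_t$ that were deleted in all rounds $s<t$ of the epoch. If $Z_t^{\beta_t}$ contains a perfect matching, take the first one in a fixed order, and let $v_t$ be its edge that covers $a_t$. Otherwise let $v_t=0$.

By Lemma~\ref{lem:trap}(a), $f_s(v)-\inner{\nabla f_s(0)}v=\frac5{16}h_s\one[v\in B_s]$ for $v\in\cE$. So, for fixed parameters, $v_t$ is a function of the past losses and defines a radius family. Pool $t$ has no deletions in round $t$. Hence
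\begin{equation}\label{eq:bit}
v_t\neq0\quad\Longrightarrow\quad \one[v_t\in B_t]=\beta_t\ \text{ and }\ \inner{a_t}{v_t}=1 .
\end{equation}

\paragraph{Step 2: properties (i) and (ii).}
Property (i) follows from~\eqref{eq:loss} and $\sqrt2\le K$. For (ii), let $\bar F_s=-\delta\inner{a_s}{\cdot}+h_s\Phi_B$ and fix $x\in\R^d$. By Lemma~\ref{lem:trap}(b), $\nabla f_s(x)=\nabla\bar F_s(x)$ except with probability $(d+1)q$. The two gradients always differ by at most $2K\delta$. Therefore
\[
\sigma_s^2\le4K^2\delta^2(d+1)q=\varepsilon^2\delta^2,\qquad
\|\nabla F_s(x)-\nabla\bar F_s(x)\|\le2K\delta(d+1)q\le\delta/4 .
\]
Moreover, $\|\nabla\bar F_s-\nabla\bar F_{s-1}\|\le2\sqrt2\,\delta+\delta$. This also holds across epochs, since $h_{3K}=0$. Thus $\Sigma_s\le5\delta$.

\paragraph{Step 3: a prior on the parameters.}
Draw all parameters independently, also across epochs. The vertex $a_t$ is uniform, and $\beta_t$ is Bernoulli$(1/K)$. Each edge of $\cE_t$ is safe with probability $\pi_t=q^{t-1}/(1+q^{t-1})$. It is then hidden with probability $(1-\pi_t)q^{t-1}$, which also equals $\pi_t$.

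So each of $Z_t^0$ and $Z_t^1$ is a random bipartite graph with edge probability $\pi_t\ge q^{2K}$. We have $\pi_tn/2\ge\sqrt{n/2}$ and $n\ge2\cdot16^8$, so Lemma~\ref{lem:match} applies. Let $\beta$ be the vector of all bits. Then $\rho_t=\Pr(v_t\ne0\mid\beta)$ does not depend on $\beta$, and $\rho_t\ge\frac12$.

Fix an active round $t$, and let $O_t=(B_s\cap\cE_t)_{s<t}$. Let $\cH_t$ be generated by $O_t$, $v_t$, the randomness of the meta-algorithm, and all parameters and deletions that belong to other pools or other epochs. The decision $x_t$ is $\cH_t$-measurable. We claim that
\begin{equation}\label{eq:fair}
\E[\beta_t\mid\cH_t]=1/K\qquad\text{and}\qquad\E[a_t\mid\cH_t]=v_t .
\end{equation}
The record $O_t$ determines $Z_t^0\cup Z_t^1$. Given $O_t$, the edges of this union are independently safe or hidden, with equal probabilities. Hence $(O_t,Z_t^0)$ and $(O_t,Z_t^1)$ have the same law. It follows that $(O_t,Z_t^{\beta_t})$, $\beta_t$ and $a_t$ are mutually independent. They are also independent of the other pools, the other epochs and the randomness of the meta-algorithm.

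Since $v_t$ is a function of $(Z_t^{\beta_t},a_t)$, the first identity follows. For the second, condition in addition on $Z_t^{\beta_t}$. If this graph has a perfect matching, then $a_t$ is uniform on the two endpoints of $v_t$, whose average is $v_t$. If it has none, then $a_t$ is uniform on all vertices, whose average is $0=v_t$. This proves~\eqref{eq:fair}.

\paragraph{Step 4: the meta-regret.}
In an inactive round, the base-learners play $0$, which minimizes $f_t$. Such rounds contribute a non-negative amount. In an active round, $h_t=K\delta$. Lemma~\ref{lem:trap}(a), \eqref{eq:bit} and~\eqref{eq:fair} give
\[
\E[f_t(x_t)\mid\cH_t]\ge-\delta\inner{v_t}{x_t}+\delta\,\one[v_t\ne0]\big(\inner{v_t}{x_t}-\tfrac{11}{16}\big)=-\tfrac{11}{16}\delta\,\one[v_t\ne0].
\]
So $\E[f_t(x_t)]\ge-\frac{11}{16}\delta\rho_t$. For $r\in\{\frac34,1\}$, the equality case of Lemma~\ref{lem:trap}(a) gives
\[
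\E[f_t(rv_t)\mid\beta]=-\tfrac{11}{16}\delta\rho_t+K\delta\big(r-\tfrac{11}{16}\big)\rho_t\big(\beta_t-\tfrac1K\big).
\]
Let $Y_k=\sum_t\rho_t(\beta_t-\frac1K)$, where the sum is over the $QK$ active rounds of segment $k$. Let $i(\beta)$ be the base-learner with $r_k=1$ if $Y_k<0$, and $r_k=\frac34$ otherwise. Then $r_kY_k=\frac78Y_k-\frac18|Y_k|$. Since $\E Y_k=0$,
\[
\E[\meta_T(i(\beta))]\ge\frac{K\delta}8\sum_{k=1}^m\E|Y_k| .
\]
The terms of $Y_k$ are independent, centered and bounded by $1$. Their total variance is $\nu\ge Q/8\ge1/8$, so $\E Y_k^4\le3\nu^2+\nu\le11\nu^2$. H\"older's inequality gives $\E|Y_k|\ge\nu^{3/2}/(\E Y_k^4)^{1/2}\ge\sqrt{Q/88}$. Therefore
\[
\E[\meta_T(i(\beta))]\ge\frac{K\delta m}8\sqrt{\frac{T}{528Km}}\ge\frac{\delta\sqrt{KTm}}{200}.
\]
Some fixed value of the parameters attains at least this average. It fixes the oblivious nature, the radius family and the index $i$, which proves (iii). \qed

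\subsection{Proof of Proposition~\ref{prop:white}}

Keep the pools, the epochs and the losses~\eqref{eq:loss}. For $v\in\cE_t$ and $s<t$, let $\xi_{s,v}\in\{0,1\}$ be independent coins that equal $0$ with probability $q$. Let $Z_t$ be the set of edges in $\cE_t$ whose coins are all $0$. Let $v_t$ be the first edge of $Z_t$, or $0$ if there is none, and put $a_t=v_t$. Given the bits $\beta$, define
\[
B=\cE\setminus\bigcup_{t:\beta_t=0}Z_t,\qquad
B_s\cap\cE_t=\begin{cases}\{v:\xi_{s,v}=1\},&s<t,\\ B\cap\cE_t,&s\ge t.\end{cases}
\]
Then $B_s\subseteq B$, and~\eqref{eq:bit} holds. As in Step~1, $v_t$ can be read off the past losses, now with no parameters.

For fixed $\beta$, nature first draws $B$ from its marginal law. It then lets $\cD_s$ be the law of $f_s$ given $B$ and the earlier coins. Conditioning on $v\notin Z_t$ can only lower the probability that the next coin of $v$ is $0$. So each element of $B$ is missing from $B_s$ with conditional probability at most $q$, and Step~2 applies.

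Finally, draw the bits as in Step~3, independently of the coins. The variables $O_t$ and $v_t$ depend only on the coins, so~\eqref{eq:fair} holds. Also $\rho_t\ge1-(1-q^{2K})^{n^2}\ge\frac12$. Step~4 now applies without change. \qed

\section{Omitted Details of Section~\ref{sec:upper}}\label{app:upper}

\subsection{Auxiliary Lemmas}

\begin{lemma}\label{lem:median}
Let $I$ be a set of $4k$ rounds, let $\tau>0$, and let $\mathcal L$ be an index set with $|\mathcal L|\le(\tau^2/256)^k$. For $s\in I$ and $l\in\mathcal L$, let $\zeta_{s,l}$ be $\cF_{s+1}$-measurable with $\E[\zeta_{s,l}^2\mid\cF_s]\le\sigma_s^2$. Put $Y=\max_l|\med_{s\in I}\zeta_{s,l}|$ and $\bar\sigma^2=\frac1{4k}\sum_{s\in I}\sigma_s^2$. Then $\E Y^2\le5\tau^2\,\E\bar\sigma^2$.
\end{lemma}
\begin{proof}
Suppose that $Y>2\tau\bar\sigma$, and let $l$ attain the maximum. At least $2k$ rounds have $|\zeta_{s,l}|\ge Y$, and at most $k$ rounds have $\sigma_s>2\bar\sigma$. So at least $k$ rounds have $|\zeta_{s,l}|\ge Y>\tau\sigma_s$. In every case, therefore,
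\[
Y^2\le4\tau^2\bar\sigma^2+\sum_{l\in\mathcal L}\ \sum_{s_1<\dots<s_k}\zeta_{s_1,l}^2\prod_{i=2}^k\one\big[|\zeta_{s_i,l}|>\tau\sigma_{s_i}\big].
\]
Apply Chebyshev's inequality conditionally at $s_k,\dots,s_2$ in turn. Each summand has expectation at most $\tau^{-2(k-1)}\E\sigma_{s_1}^2\le4k\,\tau^{-2(k-1)}\E\bar\sigma^2$. There are at most $16^k|\mathcal L|$ summands, and $4k\le16^k$. So the double sum has expectation at most $\tau^2\E\bar\sigma^2$.
\end{proof}

For the next lemma, define
\[
\Gamma_t=F_t-\min_{\cX_D}F_t,\qquad\gamma_t=\tfrac12\big(\Gamma_t(z_t)+\Gamma_t(z_t')\big),\qquad\bar\Delta_t=F_t(z_t)-F_t(z_t').
\]

\begin{lemma}\label{lem:block}
Consider a block $b$ of Algorithm~\ref{alg:replay}, with rounds $1,\dots,n$. Let $W=4\epsilon_b+\max_t|\Delta_t-\bar\Delta_t|$ and $P=D\sum_t\Sigma_t$. For every outcome of the draws, $X_t\in\cX_D$ and
\[
\sum_{t=1}^n\big(\Gamma_t(X_t)-\gamma_t\big)\le\eta\Big(-\frac12\sum_{t=1}^n\Delta_t\bar\Delta_t+11W^2+12P\min\{P,GD\}\Big).
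\]
\end{lemma}
\begin{proof}
The sequences $M_t$ and $U_t$ are non-decreasing, with $M_t\le4GD$ and $U_t\le2GD$. So $A_t\le6GD$, and the coefficients in $X_t$ are non-negative. They sum to one, so $X_t\in\cX_D$.

On $\cX_D$ we have $|\hat\Gamma-\Gamma_t|\le2\epsilon_b$. Write $M=M_n$. Then
\begin{equation}\label{eq:facts}
\Gamma_t(\hat x)\le W/2,\qquad|2\gamma_t-c_t|\le4\epsilon_b,\qquad|\bar\Delta_t|\le2\gamma_t\le M+W .
\end{equation}
In particular $|\Delta_t|-c_t\le W$. Hence $U_{n+1}\le W$ and $A_n\le M+W$.

By convexity and the bound $\Gamma_t\le\Gamma_{t-1}+2D\Sigma_t$,
\[
\frac{\Gamma_t(X_t)-\gamma_t}\eta\le A_{t-1}\gamma_{t-1}-\tfrac12\tilde\Delta_{t-1}\bar\Delta_{t-1}+2DA_{t-1}\Sigma_t+(A_t-A_{t-1})(W-\gamma_t)-A_t\gamma_t ,
\]
where the first three terms vanish for $t=1$. Sum over $t$. The terms $A_t\gamma_t$ telescope and leave $-A_n\gamma_n\le-\frac12\tilde\Delta_n\bar\Delta_n$. Thus
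\begin{equation}\label{eq:sum}
\frac1\eta\sum_t\big(\Gamma_t(X_t)-\gamma_t\big)\le-\frac12\sum_t\tilde\Delta_t\bar\Delta_t+A_n(2P+W)-\sum_t(A_t-A_{t-1})\gamma_t .
\end{equation}

\emph{The clipping error.} We have $|\Delta_t-\tilde\Delta_t|\le(|\Delta_t|-c_t-U_t)_+=U_{t+1}-U_t$. By~\eqref{eq:facts}, it follows that $\sum_t|\Delta_t-\tilde\Delta_t|\,|\bar\Delta_t|\le W(M+W)$.

\emph{The negative term.} If $M_t>M_{t-1}$, then $c_t=M_t$, and so $\gamma_t\ge(M_t-W)/2$. Since $\gamma_t\ge0$ for all $t$,
\[
\sum_t(A_t-A_{t-1})\gamma_t\ge\frac12\sum_t(M_t-M_{t-1})(M_t-W)\ge\frac{M^2}4-\frac{MW}2 .
\]

The right side of~\eqref{eq:sum} is therefore at most
\[
-\frac12\sum_t\Delta_t\bar\Delta_t+\frac32W^2+\Big(2MW-\frac{M^2}8\Big)+\Big(2A_nP-\frac{M^2}8\Big).
\]
The first bracket is at most $8W^2$. The second is at most $12GDP$, because $A_n\le6GD$. It is also at most $8P^2+2WP\le9P^2+W^2$, because $A_n\le M+W$. The lemma follows.
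\end{proof}

\subsection{Proof of Lemma~\ref{lem:chain}}

Call $(\pi_j(x),\pi_{j-1}(x))$ a link of level $j$. It has length at most $2^{1-j}D$ and is determined by its first point. By a volume comparison, there are at most $|\cN_j|\le(1+2^{j+1})^d\le\exp(2jd)$ such links. For a link $l=(y,y')$, let
\[
\zeta_{s,l}=\frac{(f_s-F_s)(y)-(f_s-F_s)(y')}{2^{1-j}D}.
\]
By~\eqref{eq:incr}, $\E[\zeta_{s,l}^2\mid\cF_s]\le\sigma_s^2$. Take $\tau^2=256\exp(\lambda/2)$ and $k=4jK$. Then $(\tau^2/256)^k=\exp(2jK\lambda)\ge\exp(2jd)$, so Lemma~\ref{lem:median} applies on $I_{b,j}$. Denote the resulting maximum by $Y_{b,j}$. For fixed $j$, each round lies in at most $16j$ of the windows $I_{b,j}$. Hence
\begin{equation}\label{eq:Y}
\sum_b\E Y_{b,j}^2\le5\tau^2S/K .
\end{equation}
Next let $\Pi_{b,j}=\sum_{s\in I_{b,j}\cup b}\Sigma_s$. This sum has at most $17jK$ terms, and each round occurs in it for at most $17j$ blocks $b$. By the Cauchy--Schwarz inequality,
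\begin{equation}\label{eq:Pi}
\sum_b\E\Pi_{b,j}^2\le(17j)^2KV .
\end{equation}

Fix $t\in b$. For $s\in I_{b,j}$, we have
\[
f_s(y)-f_s(y')=F_t(y)-F_t(y')+2^{1-j}D(\zeta_{s,l}+\theta_s)\qquad\text{with }|\theta_s|\le\Pi_{b,j}.
\]
The median commutes with translations and is $1$-Lipschitz in the maximum norm. So the $j$-th median in~\eqref{eq:chain} is within $2^{1-j}D(Y_{b,j}+\Pi_{b,j})$ of $F_t(\pi_j(x))-F_t(\pi_{j-1}(x))$. These differences sum to $F_t(\pi_J(x))$, which is within $GD/T$ of $F_t(x)$. Clipping does not increase the error, since $|F_t|\le GD$ on $\cX_D$. Therefore
\[
\epsilon_b\le\frac{GD}T+D\sum_{j=1}^J2^{1-j}(Y_{b,j}+\Pi_{b,j}).
\]
Square this, apply the Cauchy--Schwarz inequality with the weights $2^{1-j}$, and use~\eqref{eq:Y} and~\eqref{eq:Pi}. We obtain
\[
\E\sum_b\epsilon_b^2=O\big(D^2(G^2+\tau^2S/K+KV)\big).
\]
Finally, $\exp(\lambda)=3+d+V/S\le4\lambda(K+V/S)$ and $\lambda\le\exp(\lambda/2)$. Hence $\tau^2\le1024(K+V/S)$, and so $\tau^2S/K\le1024(S+V)$. \qed

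\subsection{Proof of Theorem~\ref{thm:upper}}

Let $\ell_t^j=f_t(x_t^j)$. Since $\eta|\ell_t^j-\inner{p_t}{\ell_t}|\le1$ and $\exp(-y)\le1-y+y^2$ for $|y|\le1$,
\[
\ln\sum_jp_{t,j}\exp(-\eta\ell_t^j)\le-\eta\inner{p_t}{\ell_t}+\eta^2\operatorname{Var}_{j\sim p_t}(\ell_t^j).
\]
The variance equals $\frac12\E_z\Delta_t^2$. Summing over $t$ gives the second-order bound of~\cite{cms},
\[
\sum_{t=1}^T\big(\inner{p_t}{\ell_t}-\ell_t^i\big)\le\frac{\ln N}\eta+\frac\eta2\sum_{t=1}^T\E_z\Delta_t^2 .
\]
By Jensen's inequality,
\[
\E\big[f_t(x_t)-\inner{p_t}{\ell_t}\,\big|\,\cF_t\big]=F_t(x_t)-\sum_jp_{t,j}F_t(x_t^j)\le\E_z\big[\Gamma_t(X_t)-\gamma_t\big].
\]
Add the two bounds, and apply Lemma~\ref{lem:block} to every block. With $\E$ now including $\E_z$,
\[
\E[\meta_T(i)]\le\frac{\ln N}\eta+\frac\eta2\sum_t\E\big[\Delta_t^2-\Delta_t\bar\Delta_t\big]+\eta\sum_b\E\big[11W_b^2+12P_b\min\{P_b,GD\}\big].
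\]
The weights $p_t$ and the points $x_t^j$ are $\cF_t$-measurable. So, for each pair of base-learners, $\Delta_t$ has conditional mean $\bar\Delta_t$. By~\eqref{eq:incr},
\[
\E[\Delta_t^2-\Delta_t\bar\Delta_t]=\E(\Delta_t-\bar\Delta_t)^2\le4D^2\,\E\sigma_t^2 .
\]
Also $W_b^2\le32\epsilon_b^2+2\sum_{t\in b}(\Delta_t-\bar\Delta_t)^2$. Therefore
\begin{equation}\label{eq:master}
\E[\meta_T(i)]\le\frac{\ln N}\eta+O(\eta)\Big(D^2S+\sum_b\E\big[\epsilon_b^2+P_b\min\{P_b,GD\}\big]\Big).
\end{equation}

\textbf{Case 1:} $d/\lambda\le G\sqrt{T/V}$. Here $K\le\kappa$. The Cauchy--Schwarz inequality gives $\sum_b\E P_b^2\le D^2KV$, and Lemma~\ref{lem:chain} bounds $\sum_b\E\epsilon_b^2$.

\textbf{Case 2:} $d/\lambda>G\sqrt{T/V}$. There is one block, and $\epsilon_1\le GD$. Moreover, $GD\,\E P_1\le GD^2\sqrt{TV}\le D^2\kappa V$.

In both cases, the bracket in~\eqref{eq:master} is $O(D^2(S+\kappa V+G^2))$. The choice of $\eta$ completes the proof. \qed

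\subsection{Proof of Theorem~\ref{thm:minimax}}

The upper bounds are~\eqref{eq:tilde} and Theorem~\ref{thm:upper}, because $V\ge G^2\log_2N$ implies $GD\ln N\le D\sqrt{V\ln N}$.

For the lower bounds, let $m=\lfloor\log_2N\rfloor$. The hypotheses give $m\le T$. We use $2^m$ base-learners and pad with duplicates. Put $\delta=\frac15\sqrt{V/T}$. The first two bounds below are standard. They use $m$ segments of $n=\lfloor T/m\rfloor$ rounds, with zero loss afterwards, and the $2^m$ base-learners that play a fixed point $\pm De_1$ in each segment. Their losses are linear, so $\tilde\sigma^2_{1:T}=\sigma^2_{1:T}$.

\paragraph{The term $V$.} Let $f_t(x)=\delta\theta_t\inner{e_1}x$, with signs $\theta_t$ fixed in advance. There is no noise, and $\Sigma_t\le2\delta$. For uniformly random signs, the meta-algorithm has expected loss $0$. By Khintchine's inequality, the best base-learner has expected loss at most $-D\delta m\sqrt{n/3}$. So some sign sequence gives meta-regret $\Omega(D\sqrt{Vm})$.

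\paragraph{The term $S$.} Let $a=\sqrt{S/T}\le G$, $\mu=1/(4\sqrt n)$ and $\theta\in\{\pm1\}^m$. In segment $k$, let $f_t(x)=a\xi_t\inner{e_1}x$, where the $\xi_t$ are independent signs with mean $\mu\theta_k$. Then $\sigma^2_{1:T}\le S$ and $\Sigma^2_{1:T}\le(m+1)(2a\mu)^2\le mG^2\le V$.

Flipping $\theta_k$ changes the law of the observations by Kullback--Leibler divergence at most $4n\mu^2=\frac14$, and hence by total variation at most $\frac12$. For uniform $\theta$, this gives $|\E[\theta_k\inner{e_1}{x_t}]|\le D/2$. Compare with the base-learner that plays $-\theta_kDe_1$ in segment $k$. Each round of a segment contributes $a\mu\,\E[D+\theta_k\inner{e_1}{x_t}]\ge a\mu D/2$. So some $\theta$ gives meta-regret at least $mna\mu D/2=\Omega(D\sqrt{Sm})$.

These two bounds prove the claim about $\tilde\cM$, and they also apply to $\cM$.

\paragraph{The term $\kappa V$.} Let $K=\lfloor(\kappa-1)/6000\rfloor$. If $K<2$, then $\kappa=O(1)$ and the term $V$ suffices. Otherwise put $\varepsilon^2=\min\{1,S/V\}$. Since $K\le d$,
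\[
4K^2(d+1)/\varepsilon^2\le8d^3(1+V/S)\le\exp(6\lambda).
\]
Together with $K\le d/(6000\lambda)$, this gives~\eqref{eq:dim}. Moreover, $6000K\le G\sqrt{T/V}\le\sqrt{T/m}\le T/m$. This gives $T\ge3Km$ and $8K\delta\le G$.

Theorem~\ref{thm:lower} now provides an oblivious instance with convex, $G$-Lipschitz and $(G/D)$-smooth losses. It has $\sigma^2_{1:T}\le\varepsilon^2\delta^2T\le S$ and $\Sigma^2_{1:T}\le25\delta^2T=V$. Its expected meta-regret is at least $\frac1{1000}D\sqrt{KVm}=\Omega(D\sqrt{\kappa V\ln N})$. \qed

\end{document}
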